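\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Best Response Games: the Exact Range of the Convex Hull Criterion, and Enumeration with Many Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A symmetric update rule with $k$ states on a $d$-regular graph sorts the $n=\binom{k+d-1}{d}$ possible neighbourhoods into $m\le k$ non-empty classes. Southwell and Cannings stated that such a rule is the best response rule of a game if and only if its classes have disjoint convex hulls. We show that this criterion is valid precisely when $m\le2$, or $d=1$, or $k=3$ and $d\le3$. In every other case there is a rule which no game induces, although any $m-1$ of its classes are induced by a game. We then count the best response rules as $k\to\infty$. Their number is $(n/k^2)^{(1+o(1))k^2}$, uniformly in $d\ge3$, and $2^{\Theta(k^2)}$ for $d=2$. Uniformly in $d\ge2$, they form a vanishing fraction of the rules with disjoint hulls. When both $k$ and $d$ tend to infinity, the latter number $n^{(1/2+o(1))k^3}$.
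\end{abstract}

\section{Introduction}

Games played on networks give simple models of populations whose members react to one another locally. In a best response game each vertex of a graph plays one matrix game against all of its neighbours. At each step it switches to the strategy that would have earned the most in the previous round. On a regular graph the result is a cellular automaton, and one would like to know which automata arise in this way and how many of them there are.

Southwell and Cannings \cite{SC} approached these questions by drawing the possible neighbourhoods as points of a simplex, coloured by the response that they receive. Their main theorem \cite[Theorem 2.1]{SC} asserts that a colouring comes from a game exactly when its colour classes have pairwise disjoint convex hulls. They used it to list rules with few strategies, and left the general enumeration open.

Disjointness is necessary, but it is not always sufficient. Theorem \ref{range} finds all the parameters for which it suffices. It also shows that for all other parameters a correct criterion has to examine all of the classes together. Theorems \ref{countB} and \ref{countS} treat the enumeration, on the logarithmic scale, as the number of strategies grows.

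The closest other work concerns arbitrary finite sets of vectors. For these it is well known that pairwise separation is weaker than classification by a largest linear score \cite[Chapter 5]{DHS}, and that the latter is a linear programming problem \cite{BM}. The same two notions appear in the theory of partition polytopes \cite{BHR}, where the cases of two parts and of two dimensions are characterised in \cite{ALOR}. Counterexamples on freely chosen points do not settle our problem, because here every lattice point of the simplex must be coloured and no spare colours are available. Bounds on the numbers of partitions of the two kinds are given in \cite{AO,OS} when the dimension and the number of parts are fixed. In our enumeration both grow. Our asymptotic formulae are analogues of Zuev's theorem \cite{Zu} on Boolean threshold functions, which was extended to larger cubes in \cite{IK}. Borrowed methods are credited where they are used.

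\subsection{Definitions}

Write $[k]=\{1,\dots,k\}$, let $e_1,\dots,e_k$ be the unit vectors, and let $|x|$ be the sum of the coordinates of $x$. For $k,d\ge1$, a neighbourhood is recorded by counting the neighbours in each state. This gives a point of
\[
T=T(k,d)=\{x\in\mathbb Z_{\ge0}^k:|x|=d\},\qquad n=n(k,d)=\#T=\binom{k+d-1}{d}.
\]
Since $|x|$ is constant on $T$, every affine function on $T$ agrees with a linear one.

A \emph{rule} is a map $F:T\to[k]$, and its \emph{classes} are the sets $W_i=F^{-1}(i)$. The rule is \emph{separated} if its classes have pairwise disjoint convex hulls. A real matrix $M$ with rows $M_i\in\mathbb R^k$ \emph{induces $F$ on $X\subseteq T$} if
\begin{equation}\label{induce}
M_{F(x)}\cdot x>M_j\cdot x\qquad\text{for all }x\in X\text{ and }j\ne F(x).
\end{equation}
We call $F$ a \emph{best response rule} if some $k\times k$ matrix induces it on $T$. As in \cite{SC}, ties are excluded. We may leave out the rows of unused strategies, since they can be filled with a very negative constant. Logarithms are natural unless a base is shown.

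\subsection{An example on the circle}\label{example}

Take $d=2$ and $k=4$, and write $ab$ for $e_a+e_b$. Consider the rule
\[
W_1=\{11,34\},\quad W_2=\{22,14\},\quad W_3=\{33,12,13\},\quad W_4=\{44,23,24\}.
\]
It is separated, because the vector listed for $(i,j)$ below has positive inner product with the points of $W_i$ and negative inner product with those of $W_j$:
\[
\begin{array}{lll}
(1,2):\ (1,-1,5,-2),&(1,3):\ (1,-2,-2,3),&(1,4):\ (1,-5,2,-1),\\
(2,3):\ (-2,1,-1,3),&(2,4):\ (3,1,-2,-2),&(3,4):\ (3,-2,1,-1).
\end{array}
\]
A matrix inducing it would satisfy, for each $a$ modulo $4$,
\[
M_{a,a}>M_{a+2,a},\qquad M_{a+2,a}+M_{a+2,a+1}>M_{a+1,a}+M_{a+1,a+1}.
\]
These eight inequalities add up to $0>0$. So the convex hull criterion already fails for four strategies on the circle.

\section{Convex geometry and trades}

A \emph{trade} for $F$ is a family of non-negative integers $\lambda(x,j)$, indexed by $x\in T$ and $j\ne F(x)$ and not all zero, such that
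\begin{equation}\label{trade}
\sum_{x,j}\lambda(x,j)\,(e_{F(x)}-e_j)\,x^{\mathsf T}=0 .
\end{equation}
We think of class $F(x)$ as handing $\lambda(x,j)$ copies of $x$ to class $j$. Equation (\ref{trade}) says that the vectors each class gives have the same sum as those it receives. In particular a class gives something if and only if it receives something, and then we say that the trade \emph{involves} it.

The next lemma is standard linear programming duality (compare \cite{BM}, and \cite{TZ} for trades between two classes).

\begin{lemma}\label{dual}
Let $I\subseteq[k]$. Some matrix induces $F$ on $\bigcup_{i\in I}W_i$ if and only if there is no trade involving only classes indexed by $I$. In particular, $F$ is a best response rule if and only if it has no trade. It is separated if and only if it has no trade involving just two classes.
\end{lemma}

The assertion in \cite{SC} is therefore that trades between two classes are the only ones that need to be checked. The argument given there begins by enlarging the disjoint hulls to a convex division of the whole space, and this step is not justified. Our first theorem says exactly what is true.

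\begin{theorem}\label{range}
Let $d\ge1$ and $1\le m\le k$.

(a) If $m\le2$, or $d=1$, or $k=3$ and $d\le3$, then a rule on $T(k,d)$ with $m$ non-empty classes is a best response rule if and only if it is separated.

(b) In every other case there is a rule on $T(k,d)$ with exactly $m$ non-empty classes which has a trade, and all of whose trades involve all $m$ classes. Thus it is separated, and the union of any $m-1$ of its classes is coloured correctly by some game, but it is not a best response rule.
\end{theorem}

All proofs are in the appendix. In the rest of this section we describe two constructions that they use.

The first produces games. Let $g_1,\dots,g_{k-1}$ be affine functions on $T$, called \emph{tests}. Give $x$ the colour of the first test which is positive at $x$, and the colour $k$ if there is none. Assume that no test vanishes at a point which reaches it. Such a \emph{decision list} is a best response rule: take $M_i=K^{k-i}g_i$ for $i<k$ and $M_k=0$, with $K$ large.

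The second produces counterexamples, by breaking the ties of a game inconsistently.

\begin{lemma}\label{cycle}
Let $3\le m\le k$, and let $M$ be an $m\times k$ matrix with rows indexed modulo $m$. Suppose that for each $x\in T$ the largest coordinate of $Mx$ is attained either once, or at exactly two indices $i,i+1$. Let $Z_i$ be the set of points at which it is attained at $i$ and $i+1$. Suppose that there are distinct points $p_i,q_i\in Z_i$ and a number $\beta>0$ such that $p_i-\beta q_i$ does not depend on $i$. Then there is a rule as in theorem \ref{range}(b).
\end{lemma}

\section{Rules with three strategies}

With three strategies the simplex is a triangle, and the answer depends on how many points lie in its interior.

\begin{lemma}\label{triangle}
Let $X$ be a finite subset of a triangle, containing the three corners and at most one interior point. Suppose that $X$ is partitioned into at most three classes with disjoint convex hulls. Then some non-empty class is strictly separated from the rest of $X$ by a line.
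\end{lemma}

This covers $d\le3$. When $d=4$ there are three interior points, and that is enough for the criterion to fail. Writing the coordinates of each point as a string of digits, put
\begin{align*}
W_1&=\{211,301,202,103,004\},\\
W_2&=\{121,130,220,310,400\},\\
W_3&=\{112,013,022,031,040\}.
\end{align*}
The function $x_2-2x_3$ is negative on $W_1$ and non-negative on $W_2$. By cyclic symmetry the rule is separated. If $M$ induced it, then $M_1-M_2$ would be positive at $(2,1,1)$ and negative at $(4,0,0)$, and hence positive at $(1,1,1)$. The first row sum of $M$ would exceed the second. By symmetry the second would exceed the third and the third would exceed the first, which is absurd.

\section{Rules with many strategies}

Let $B(k,d)$ be the number of best response rules and $S(k,d)$ the number of separated rules. More generally, let $B_m(k,d)$ count the maps $T\to[m]$ induced by $m\times k$ matrices. Thus $B=B_k$, while $B_2$ counts the sign patterns of linear functions which vanish nowhere on $T$.

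\begin{lemma}\label{product}
For all $k,d\ge1$ and $m\ge2$,
\[
\prod_{a=1}^k\binom{n(a,d-1)+m-1}{m-1}\ \le\ B_m(k,d)\ \le\ \binom{dn/k+m-1}{m-1}^{k}.
\]
\end{lemma}

The upper bound uses Chow's argument \cite{Ch}. For $d=2$ it is akin to the bound on shortest path patterns in \cite{GYY}. The lower bound combines the variable-by-variable construction of threshold functions \cite{Mu} with the count of regions in a generic tropical arrangement \cite{DS}. These bounds are enough when $d$ is fixed. For large degrees we need the following.

\begin{lemma}\label{threshold}
If $k\to\infty$ and $d\to\infty$, at any relative rate, then $\log B_2(k,d)=(1+o(1))\,k\log n$.
\end{lemma}

A game with $k$ strategies has room for about $k$ independently chosen sign patterns. This leads to the enumeration.

\begin{theorem}\label{countB}
As $k\to\infty$, uniformly in $d\ge3$,
\[
\log B(k,d)=(1+o(1))\,k^2\log\frac{n}{k^2}.
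\]
For fixed $d\ge3$ we have more precisely $\log B(k,d)=(d-2)k^2\log k+O_d(k^2)$. On the circle, $2^{\binom k2}\le B(k,2)\le4^{k^2}$.
\end{theorem}

A separated rule has room for an independent sign pattern between almost every pair of classes, so there are far more of them.

\begin{theorem}\label{countS}
If $k\to\infty$ and $d\to\infty$, at any relative rate, then
\[
\log S(k,d)=\left(\tfrac12+o(1)\right)k^3\log n .
\]
For all $k\ge2$ and $d\ge3$ we have $S(k,d)\ge3^{\binom{k-1}3}$, and on the circle $\log S(k,2)=\Theta(k^2\log k)$. Consequently $B(k,d)=S(k,d)^{o(1)}$ as $k\to\infty$, uniformly in $d\ge2$.
\end{theorem}

We do not determine the leading constant in $\log B(k,2)$, or that in $\log S(k,d)$ for fixed $d$.

\section{Rules on particular graphs}

On a simple $d$-regular graph every point of $T$ can occur around a given vertex, so different rules give different automata. By theorem \ref{range}, the convex hull criterion correctly identifies the games with at most three strategies on the circle and on cubic graphs. It fails with three strategies on the square lattice. It fails with four or more strategies on every simple regular graph of degree at least two.

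The list of $143524$ four strategy rules on the circle reported in \cite{SC} was obtained by testing for separation. Subsection \ref{example} shows that this test accepts rules which are not best response rules. We have not computed the corrected number.

On a graph which is not regular, a rule becomes a colouring of the union of the sets $\frac1dT(k,d)$ over the positive degrees $d$ that occur. Lemma \ref{dual} holds there with the same proof. Lemma \ref{triangle} shows that the convex hull criterion remains valid for three strategies when all degrees are at most three.

\section{Appendix}

\subsection{Proof of lemma \ref{dual}}

Gordan's theorem says that for a finite family of rational vectors exactly one of the following holds. Either some linear function is positive on all of them, or some non-trivial combination with non-negative integer coefficients is zero. Apply it to the matrices $(e_{F(x)}-e_j)x^{\mathsf T}$ with $F(x)\in I$ and $j\neq F(x)$. The first alternative is (\ref{induce}). The second is a trade in which only classes indexed by $I$ give anything.

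A trade involving just $W_i$ and $W_j$ is an equality between a non-empty sum of points of $W_i$ and a sum of points of $W_j$, with repetitions allowed. The sums have equally many terms because $|x|=d$, so the two hulls meet. Conversely, if the hulls meet then they have a common point with rational convex coefficients, and clearing denominators gives a trade. $\Box$

\subsection{Proof of lemma \ref{cycle}}

Two distinct points of $T$ are linearly independent. We can therefore choose linear functions $g_i$, vanishing nowhere on $T$, with $g_i(p_i)>0>g_i(q_i)$. Let $F(x)$ be the index maximising $Mx$ when this is unique. On $Z_i$ let $F=i$ where $g_i>0$ and $F=i+1$ where $g_i<0$. All $m$ classes are non-empty, since $F(p_i)=i$.

Put $z=p_i-\beta q_i$. If $M'$ induced $F$, then $M'_i-M'_{i+1}$ would be positive at $p_i$ and negative at $q_i$, and hence positive at $z$. Summing over $i$ gives $0>0$. So $F$ has a trade.

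Now fix $j$. The indices other than $j$ form a path, so there is a matrix $N$ with $N_i-N_{i+1}=g_i$ for all $i\notin\{j-1,j\}$. For small $\varepsilon>0$ and every $x\notin W_j$, row $F(x)$ of $M+\varepsilon N$ beats all other rows at $x$, except possibly row $j$. Replace row $j$ by a very negative constant row. The resulting matrix induces $F$ on $T\setminus W_j$. By lemma \ref{dual}, every trade involves $W_j$. $\Box$

\subsection{Proof of lemma \ref{triangle}}

Let the corners be $A,B,C$. Every class $W$ satisfies $W=X\cap\operatorname{conv}W$. It is enough to find a non-empty class which is the intersection of $X$ with a closed half-plane. Two kinds of class have this property.

(i) Suppose that $C$ is the only corner in $W$, and that $W$ lies in the sides $CA$ and $CB$. Let $P$ and $Q$ be its points farthest from $C$ on these sides. If $P,Q\ne C$, then $\operatorname{conv}W$ is the part of the triangle cut off by the line $PQ$. If $P$ or $Q$ equals $C$, first move it a very short way along its side. As $X$ is finite, the triangle $CPQ$ gains no points of $X$.

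(ii) Suppose that $W$ contains $A$ and $B$, but neither $C$ nor an interior point. Let $P\in AC$ and $Q\in BC$ be its points nearest to $C$ on these sides. Again $\operatorname{conv}W$ is the part of the triangle on one closed side of $PQ$.

If all the corners lie in one class, that class is $X$. If $A,B$ lie in one class and $C$ in another, then the first class contains all points of $X$ on $AB$. One of the two classes has no interior point, and it is of kind (i) or (ii).

Finally suppose that the corners lie in three different classes. At most one class contains a point of the side opposite its corner, since two segments joining different corners to their opposite sides intersect. At most one class contains an interior point. Some class does neither, and it is of kind (i). $\Box$

\subsection{Proof of theorem \ref{range}}

(a) Best response rules are separated by lemma \ref{dual}, which also gives the converse for $m\le2$. For $d=1$, take $M_{i,a}=1$ if $F(e_a)=i$ and $M_{i,a}=0$ otherwise. For $k=3$ and $d\le3$, lemma \ref{triangle} supplies a test which removes one class, and a second test separates the other two. So, up to the names of its colours, a separated rule is a decision list.

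(b) Now $3\le m\le k$ and $d\ge2$, with $d\ge4$ if $k=3$. There are three cases.

\medskip\noindent\emph{Case 1: $m=k=3$ and $d\ge4$.}
Let $w=(1,1,d-3)$ and define $M$ by $(Mx)_i=-x_i/w_i$. A triple tie would force $x=dw/(d-1)$, whose first coordinate is not an integer. Any two indices are consecutive modulo $3$. The points $p_i=w+e_{i+2}$ and $q_i=de_{i+2}$ are distinct members of $Z_i$, and $p_i-q_i/d=w$. So lemma \ref{cycle} applies.

\medskip\noindent\emph{Case 2: $m<k$, or else $m=k\ge4$ and $d\ge3$.}
We first choose distinct points $P_1,\dots,P_m\in T(k-1,d)$ with positive first coordinates. They are to be the vertices of a polytope in which each $P_{i-1}P_i$ is an edge, with indices modulo $m$.

If $m<k$, take the simplex with vertices $P_i=(d-1)e_1+e_i$. If $m=k$, add $(d-2)e_1$ to each term of the list
\[
e_1+e_3,\quad e_1+e_2,\quad 2e_2,\quad 2e_4,\ \dots,\ 2e_{k-1},\quad 2e_3,
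\]
where the run $2e_4,\dots,2e_{k-1}$ is empty for $k=4$. The first three terms and the last are the vertices of a trapezium, in cyclic order. The hull is an iterated pyramid over this trapezium, and each apex is adjacent to every other vertex. So the required edges are present.

Choose linear functions $A_i$ on $\mathbb R^{k-1}$ which vanish at $P_{i-1}$ and $P_i$ and are negative at the other vertices. At $P_i$ the maximising rows of $A$ are exactly $i$ and $i+1$. This remains true under small perturbations within the linear space
\[
L=\{A\in\mathbb R^{m\times(k-1)}:(A_i-A_{i+1})\cdot P_i=0\text{ for all }i\}.
\]

We claim that $L$ forces no other ties. Suppose that $(A_i-A_j)\cdot y$ vanishes throughout $L$, where $i\ne j$ and $y\in T(k-1,d)$. Then there are scalars $\lambda_t$ with
\[
(e_i-e_j)y^{\mathsf T}=\sum_t\lambda_t(e_t-e_{t+1})P_t^{\mathsf T}.
\]
For $s\notin\{i,j\}$, row $s$ reads $\lambda_sP_s=\lambda_{s-1}P_{s-1}$, which forces $\lambda_s=\lambda_{s-1}=0$. Hence $\lambda_t\ne0$ only if $\{t,t+1\}=\{i,j\}$. As $m\ge3$ there is at most one such $t$. There must be one, and then $y=P_t$. This proves the claim.

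The space $L$ is not locally a finite union of proper subspaces. So we may perturb $A$ within $L$ until its only ties on $T(k-1,d)$ are the $m$ prescribed ones.

Form $M$ by appending to $A$ a copy of its first column. Then $Mx=A\pi(x)$, where $\pi(x)=(x_1+x_k,x_2,\dots,x_{k-1})$. The only ties occur on the sets $Z_i=T\cap\pi^{-1}(P_i)$. The set $Z_i$ contains $p_i=(P_i,0)$ and $q_i=p_i-e_1+e_k$, and $p_i-q_i=e_1-e_k$. So lemma \ref{cycle} applies.

\medskip\noindent\emph{Case 3: $m=k\ge4$ and $d=2$.}
With indices modulo $k$, put
\[
M_{a,a}=M_{a+2,a}=0,\qquad M_{a+1,a}=-1 .
\]
Choose the remaining entries less than $-1$, so that together with $1$ they are linearly independent over $\mathbb Q$. A row whose payoff uses one of these entries ties with no other row. Hence rows which tie at $e_a+e_b$ lie in $\{a,a+1,a+2\}\cap\{b,b+1,b+2\}$. The ties for the maximum are therefore exactly those in the following table, which also defines $F$ at these points.
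\[
\begin{array}{l|l|l}
\text{point}&\text{maximising rows}&F\\\hline
2e_a&a,\ a+2&a\\
e_a+e_{a+1}&a+1,\ a+2&a+2\\
e_1+e_3\ \ (k=4\text{ only})&1,\ 3&3\\
e_2+e_4\ \ (k=4\text{ only})&2,\ 4&4
\end{array}
\]
Elsewhere let $F$ be the unique maximiser. All $k$ classes are non-empty. For any matrix $N$ set
\[
\sigma_a=N_{a,a}-N_{a+2,a},\qquad \tau_a=N_{a+2,a}+N_{a+2,a+1}-N_{a+1,a}-N_{a+1,a+1}.
\]
If $N$ induced $F$, all of these would be positive. But $\sum_a(\sigma_a+\tau_a)=0$, so $F$ has a trade.

Now fix $j$, and choose numbers $u_a$ with $u_{a+1}-u_a=k+1$ for every $a\ne j-2$. Let $N_{a,a}=a$ and $N_{a+1,a}=u_a$ for $a=1,\dots,k$, and let all other entries be zero. Then every $\sigma_a$ is positive, and $\tau_a\ge1$ for $a\ne j-2$. When $k=4$, the matrix $N$ also prefers row $3$ to row $1$ at $e_1+e_3$, and row $4$ to row $2$ at $e_2+e_4$. So for small $\varepsilon>0$ the matrix $M+\varepsilon N$ induces $F$ at every point except $e_{j-2}+e_{j-1}$, which lies in $W_j$. By lemma \ref{dual}, every trade involves $W_j$. $\Box$

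\subsection{Proof of lemma \ref{product}}

For $G:T\to[m]$, let $C(G)$ be the matrix whose $i$th row is the sum of the points of $G^{-1}(i)$. If $M$ induces $F$, then
\[
\sum_{i,a}M_{i,a}C(G)_{i,a}=\sum_{x\in T}M_{G(x)}\cdot x
\]
is maximised only by $G=F$. So $C(F)$ determines $F$. Each of its $k$ columns consists of $m$ non-negative integers with sum $dn/k$. This gives the upper bound.

For the lower bound we choose the columns of $M$ in order, keeping all entries linearly independent over $\mathbb Q$. Suppose that the first $a-1$ columns are fixed. Let $X_a$ be the set of points of $T$ whose last non-zero coordinate is the $a$th, so that $\#X_a=n(a,d-1)$. The vectors $\bar x=(x_1,\dots,x_{a-1})/x_a$ for $x\in X_a$ are distinct. If $v$ is the $a$th column, then
\[
M_i\cdot x/x_a=v_i+c_i(x),\qquad\text{where } c_i(x)=\sum_{b<a}M_{i,b}\bar x_b .
\]

Prescribe $m$ non-negative integers with sum $\#X_a$. Among the maps $\phi:X_a\to[m]$ with these class sizes, choose one maximising $\sum_xc_{\phi(x)}(x)$. The column $v$ induces $\phi$ if
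\[
v_j-v_{\phi(x)}<c_{\phi(x)}(x)-c_j(x)\qquad(x\in X_a,\ j\ne\phi(x)).
\]
A finite system of strict difference inequalities is solvable when the right sides have positive sum around every simple directed cycle. Here such a sum has the form
\[
\sum_t\bigl(c_{i_t}(x^t)-c_{i_{t+1}}(x^t)\bigr),
\]
with distinct indices $i_t$ in cyclic order and $\phi(x^t)=i_t$. It is non-negative by the choice of $\phi$, since recolouring each $x^t$ with $i_{t+1}$ preserves the class sizes. It is non-zero, since it is a rational combination of the entries already chosen in which row $i_t$ has coefficient vector $\bar x^t-\bar x^{t-1}\ne0$. So the solutions $v$ form a non-empty open set, and we can choose one which keeps the entries independent.

Different prescriptions give different colourings of $X_a$, and later columns do not alter these colourings. Multiplying the numbers of prescriptions gives the lower bound. $\Box$

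\medskip
We record three estimates for later use. First, we have $n(a,d-1)\ge(a/k)^{d-1}n(k,d-1)$ for $a\le k$, and $n(k,d-1)=dn/(k+d-1)\ge n/k$. Since $k!\ge(k/e)^k$, it follows that
\begin{equation}\label{sum}
\sum_{a=1}^k\log n(a,d-1)\ge k\bigl(\log(n/k)-d+1\bigr).
\end{equation}
Second, $n\ge\binom{k+d-1}{j}$ for each $j\le\min(d,k-1)$. Hence
\begin{equation}\label{small}
\log k+\log d=o(\log n)\qquad\text{when }k,d\to\infty .
\end{equation}
Third, $\log\binom{a+b}{a}=\sum_{j=1}^a\log(1+b/j)$ is symmetric in $a$ and $b$, and is a sum of decreasing terms. Hence
\begin{equation}\label{concave}
\log n(k',d')\ge\frac{(k'-1)d'}{(k-1)d}\log n(k,d)\qquad(2\le k'\le k,\ 1\le d'\le d).
\end{equation}

\subsection{Proof of lemma \ref{threshold}}

Lemma \ref{product} gives $B_2\le(dn/k+1)^k$, and with (\ref{small}) this is the upper bound. For the lower bound we may pass to a subsequence on which either $d/k\to0$, or $d\ge ck$ for a constant $c>0$. In the first case $d=o(\log n)$, because $n\ge(k/d)^d$. The result then follows from lemma \ref{product}, (\ref{sum}) and (\ref{small}).

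Assume from now on that $d\ge ck$. The number $B_2$ counts the regions of the arrangement of hyperplanes $x^\perp$ with $x\in T$. Zaslavsky's theorem \cite{Za} expresses this number as a sum, over the intersection lattice, of absolute values of the M\"obius function. Each of these is at least $1$. So $B_2$ is at least the number of linear subspaces spanned by subsets of $T$. This reduction is Zuev's \cite{Zu}. We produce many such subspaces at random.

Fix $\varepsilon\in(0,1/2)$ and put
\[
r=k-1,\qquad s=\lfloor(1-\varepsilon)r\rfloor,\qquad \mu=(1-\varepsilon)d/r,\qquad\theta=\mu/(1+\mu).
\]
Constants below depend only on $c$ and $\varepsilon$. Let $Y$ be an $s\times r$ matrix with rows $Y_1,\dots,Y_s$, whose entries are independent copies of a geometric variable $\xi$:
\[
\Pr(\xi=j)=(1-\theta)\theta^j\qquad(j\ge0).
\]
This variable has mean $\mu$ and variance $\sigma^2=\mu(1+\mu)$. Also $\mathbb E\xi^2\le2\sigma^2$, and $\mathbb E\xi^4=O(\mu^4)$ because $\mu$ is bounded away from zero.

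\medskip\noindent\emph{Step 1: typical rows.}
Call $y\in\mathbb Z_{\ge0}^r$ \emph{typical} if $(1-\varepsilon)\mu r\le|y|\le d$ and its Euclidean norm satisfies $\|y\|^2\le3\sigma^2r$. By Chebyshev's inequality, each row is typical with probability $1-O(1/r)$.

The function $h(t)=\log(1+t)+t\log(1+1/t)$ is concave with $h(0)=0$, and $\log n=\log\binom{r+d}{r}\le rh(d/r)$. So for typical $y$,
\begin{equation}\label{atom}
\begin{split}
-\log\Pr(Y_i=y)&=r\log(1+\mu)+|y|\log(1+1/\mu)\\
&\ge(1-\varepsilon)rh(\mu)\ge(1-\varepsilon)^2\log n .
\end{split}
\end{equation}

\medskip\noindent\emph{Step 2: distances.}
Let $b_i$ be the distance from $Y_i$ to the span of the earlier rows. Condition on those rows. Let $P$ be the orthogonal projection onto the orthogonal complement of their span, which has dimension at least $\varepsilon r$. With $U=Y_i-\mu\mathbf1$ we have
\[
b_i^2=U^{\mathsf T}PU+2\mu\,U\cdot P\mathbf1+\mu^2\|P\mathbf1\|^2 .
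\]
The mean is at least $\sigma^2\operatorname{tr}P\ge\varepsilon\sigma^2r$. The variance is $O(\sigma^4r)$, since $\sum_{a,b}P_{a,b}^2\le r$ and $\|P\mathbf1\|^2\le r$. So with conditional probability $1-O(1/r)$,
\begin{equation}\label{far}
Y_i\text{ is typical and }b_i^2\ge\varepsilon\sigma^2r/2 .
\end{equation}
The probability that (\ref{far}) holds for every $i$ is at least $(1-O(1/r))^s$. This is bounded away from zero for large $r$.

\medskip\noindent\emph{Step 3: with probability $1-o(1)$, the matrix $Y$ has rank $s$ modulo every prime.}
Results of this type are known \cite{NP}. We give a proof because we need uniformity in $\mu$. We use the observation behind Odlyzko's bound \cite{Od}: over any field, a subspace of codimension $l$ in a coordinate space has $l$ \emph{dependent} coordinates, which on that subspace are determined by the others.

Let $\rho_p$ be the largest probability that $\xi$ lies in a given residue class modulo $p$, and put $\nu=\mu+2$. Then
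\[
\rho_p=\frac1{1+\theta+\dots+\theta^{p-1}}\le\min\left(\frac1{1+\theta},\ \frac1p+\frac1{1+\mu}\right).
\]
The first term in the minimum is bounded away from $1$, and the second is at most $3/\min(p,\nu)$. Hence $\rho_p\le\min(p,\nu)^{-\gamma}$ for a constant $\gamma>0$.

Split the columns into $g=\lceil4/\varepsilon\rceil$ blocks, each of size at most $\varepsilon r/2$. With probability $1-o(1)$ both of the following hold:
\begin{itemize}
\item every entry of $Y$ is at most $r^3\nu$;
\item deleting any one block leaves a matrix of rank $s$ over $\mathbb Q$.
\end{itemize}
The first follows from Markov's inequality. For the second, each shortened row lies in the span of its predecessors with probability at most $\rho_2^{\varepsilon r/2}$, by the observation above.

Fix $i$ and condition on $Y_1,\dots,Y_{i-1}$. For each prime $p$, let $V_p$ be their span modulo $p$. Choose dependent coordinates for $V_p$, and a block $J(p)$ containing at least $\varepsilon r/g$ of them.

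Now fix a block $J$, and condition also on the entries of $Y_i$ outside $J$. We bound the probability that the two listed properties hold and that $Y_i\in V_p$ for some $p$ with $J(p)=J$. The first $i$ rows, with $J$ deleted, are now known. We may assume that they have a non-zero $i\times i$ minor of absolute value at most $(r^4\nu)^r$, since otherwise a listed property fails. If $Y_i\in V_p$, then $p$ divides this minor. That leaves at most $r\log_2(r^4\nu)$ candidate primes.

For each candidate with $J(p)=J$, reveal the dependent coordinates in $J$ last. This shows that $Y_i\in V_p$ has conditional probability at most $\rho_p^{\varepsilon r/g}$. With $\delta=\gamma\varepsilon/g$, the total is at most
\[
\sum_pp^{-\delta r}+r\log_2(r^4\nu)\,\nu^{-\delta r}.
\]
This is exponentially small in $r$, uniformly in $\nu\ge2$. Summing over $i$ and $J$ completes the step.

\medskip\noindent\emph{Step 4: counting subspaces.}
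Call a matrix \emph{good} if it satisfies (\ref{far}) for all $i$ and has rank $s$ modulo every prime. By steps 2 and 3, $Y$ is good with probability at least a constant $c'>0$. By (\ref{atom}), there are at least $c'n^{(1-\varepsilon)^2s}$ good matrices.

Let $y=\sum_i\lambda_iY_i$ be a typical vector in the real row space of a good matrix. The $\lambda_i$ are rational. They are in fact integers, since otherwise multiplying by their least common denominator would give a non-trivial relation between the rows modulo a prime. Gram--Schmidt orthogonalisation gives
\[
\|y\|^2=\sum_i(\lambda_i+t_i)^2b_i^2,
\]
where $t_i$ depends only on the matrix and on $\lambda_{i+1},\dots,\lambda_s$. Hence $\sum_i(\lambda_i+t_i)^2\le6/\varepsilon$.

Choose $\lambda_s,\dots,\lambda_1$ in this order. At most $24/\varepsilon$ indices have $|\lambda_i+t_i|\ge1/2$, and at each of these there are $O(1)$ choices. At every other index there is at most one. So the row space contains at most $r^{O(1)}$ typical vectors, and is shared by at most $r^{O(s)}$ good matrices.

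A typical vector $y$ lifts to the point $(y,d-|y|)$ of $T$, and different row spaces give different spans of the lifted rows. Therefore
\[
B_2\ge c'\,n^{(1-\varepsilon)^2s}\,r^{-O(s)}.
\]
By (\ref{small}), $\log B_2\ge((1-\varepsilon)^3-o(1))k\log n$. As $\varepsilon$ was arbitrary, the lemma follows. $\Box$

\subsection{Proof of theorem \ref{countB}}\label{proofB}

For $d=2$, lemma \ref{product} gives
\[
\prod_{a=1}^k\binom{a+k-1}{k-1}\le B(k,2)\le\binom{2k}{k-1}^k .
\]
The $a$th factor on the left is at least $2^{a-1}$, and the right side is at most $4^{k^2}$.

Let $d\ge3$. For $N\ge0$ we have $\binom{N+k-1}{k-1}\ge(N/k)^{k-1}$, and for $N\ge k$ we have $\binom{N+k-1}{k-1}\le(2eN/k)^k$. Since $dn/k\ge k$, lemma \ref{product} and (\ref{sum}) give
\begin{equation}\label{sandwich}
k(k-1)\left(\log\frac n{k^2}-d+1\right)\le\log B(k,d)\le k^2\log\frac{2edn}{k^2}.
\end{equation}
For fixed $d$ we have $\log(n/k^2)=(d-2)\log k+O_d(1)$, so both asymptotic statements hold in that case.

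Every sequence of pairs $(k,d)$ with $k\to\infty$ has a subsequence on which $d$ is constant or tends to infinity. To prove uniformity it therefore remains to treat $k,d\to\infty$. Then (\ref{small}) gives $\log(n/k^2)\sim\log n$, and (\ref{sandwich}) gives the upper bound.

For the lower bound put $q=\lceil k^{1/3}\rceil$, and let $\Gamma$ be the disjoint union of $q$ copies of $K_{q,q}$. It has $u=2q^2=o(k)$ vertices and at least $k$ edges. Let $c_1,c_2,\ldots\in\{0,1\}^u$ be the indicator vectors of its edges. Write each point of $T$ as $x=(z,y)$, where $z$ consists of the first $u$ coordinates.

Begin a decision list with the $u+1$ tests $z_a-\frac32$ for $a\in[u]$, and $|z|-\frac52$. The points left uncoloured have $z\in\{0,1\}^u$ and $|z|\le2$. Continue with the tests
\[
K(c_i\cdot z-2)+f_i(y)\qquad(1\le i\le k-u-2),
\]
where the $f_i$ are any linear functions vanishing nowhere on $T(k-u,d-2)$, and $K$ is large. The $i$th of these tests colours exactly the points $(c_i,y)$ with $f_i(y)>0$. So the rule determines the sign patterns of all the $f_i$, and
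\[
B(k,d)\ge B_2(k-u,d-2)^{k-u-2}.
\]
By lemma \ref{threshold} and (\ref{concave}), the logarithm of the right side is $(1-o(1))k^2\log n$. $\Box$

\subsection{Proof of theorem \ref{countS}}

\noindent\emph{Large degree.}
For each pair of classes of a separated rule, choose a separating linear function which vanishes nowhere on $T$. The sign patterns of these functions determine the rule, since $F(x)$ is the unique colour which wins all of its comparisons at $x$. So $S\le B_2^{\binom k2}$, and lemma \ref{threshold} gives the upper bound.

For the lower bound we use the notation of subsection \ref{proofB}. Spend the last $u+1$ colours on the tests $z_a-\frac32$ for $a\in[u]$, and $|z|-\frac92$, applied in order. Each of these classes is separated by its test from all points coloured later. The remaining points have $z\in\{0,1\}^u$ and $|z|\le4$.

Let $l=k-u-1$. Call a pair $i<j$ in $[l]$ \emph{distant} if the edges $c_i$ and $c_j$ lie in different components of $\Gamma$. All but at most $kq^2=o(k^2)$ pairs are distant. For each distant pair, choose a linear function $f_{ij}$ vanishing nowhere on $T(k-u,d-4)$.

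Give a remaining point $(z,y)$ the least colour $i\in[l]$ which maximises $c_i\cdot z$, with one exception. If $z=c_i+c_j$ for a distant pair $i<j$, then the maximisers are exactly $i$ and $j$. In that case use $i$ if $f_{ij}(y)>0$, and $j$ otherwise.

To check separation, let $i<j\le l$. On $W_i$ we have $(c_i-c_j)\cdot z\ge0$. On $W_j$ we have $(c_i-c_j)\cdot z\le-1$, unless the pair is distant and $z=c_i+c_j$. This deals with pairs which are not distant. For a distant pair consider
\[
K^2(c_i-c_j)\cdot z+K\bigl(4-(c_i+c_j)\cdot z\bigr)+f_{ij}(y).
\]
On $W_i\cup W_j$ the middle term is non-negative, and it vanishes only when $z=c_i+c_j$. So for large $K$ this function is positive on $W_i$ and negative on $W_j$.

Thus the rule is separated, and it determines the sign patterns of all the $f_{ij}$. Hence
\[
S(k,d)\ge B_2(k-u,d-4)^{(1/2-o(1))k^2}.
\]
Lemma \ref{threshold} and (\ref{concave}) give the required lower bound.

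\medskip\noindent\emph{Every degree $d\ge3$.}
In degree three, let $F(x)$ be any index of a largest coordinate of $x$. There are $3^{\binom k3}$ such rules. The function $x_i-x_j$ is non-negative on $W_i$ and non-positive on $W_j$. On their union it vanishes only at points $e_i+e_j+e_a$ with $a\ne i,j$. So $K(x_i-x_j)+\sum_{a\ne i,j}\pm x_a$ separates the two classes, for large $K$ and suitable signs. Hence $S(k,3)\ge3^{\binom k3}$.

For $d\ge3$, the half-space $x_1-(d+1)x_k\ge d-3$ meets $T(k,d)$ in the translate $(d-3)e_1+T(k-1,3)$. Place any separated rule with $k-1$ colours there, and give all other points the colour $k$. This shows that $S(k,d)\ge S(k-1,3)\ge3^{\binom{k-1}3}$.

\medskip\noindent\emph{The circle.}
The upper bound is $S(k,2)\le k^n$. For the lower bound let $s=\lfloor(k-1)/6\rfloor$. For a set $E$ of edges of $K_s$, let $c(E)$ count the proper colourings of $E$ with $5s$ colours which have no two-coloured cycle. Following Rosenfeld's counting method \cite{Ro}, we show by induction on $\#E$ that
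\[
c(E)\ge2s\,c(E-f)\qquad\text{for every }f\in E .
\]

The colourings counted by $c(E-f)$ have $5s\,c(E-f)$ extensions to $E$. At most $2s\,c(E-f)$ of these are improper. Any other bad extension has an alternating cycle through $f$, of some length $2l\ge4$. There are at most $s^{2l-2}$ cycles of this length through $f$. Given the cycle, the extension is determined by what remains after deleting $2l-2$ consecutive edges of the cycle, including $f$. By induction this leaves at most $(2s)^{-(2l-3)}c(E-f)$ possibilities. Since
\[
\sum_{l\ge2}s^{2l-2}(2s)^{-(2l-3)}=2s/3,
\]
the induction is complete. So $K_s$ has at least $(2s)^{\binom s2}$ such colourings.

Use one of them to colour the points $e_a+e_b$ with $a<b\le s$. Give each point $2e_a$ with $a\le s$ a new colour of its own, and use one further colour for all points not supported on $[s]$. This takes at most $6s+1\le k$ colours.

The hull of the last class is disjoint from the face of the simplex containing all the others. Each class $\{2e_a\}$ is a vertex of the simplex, so it lies outside the other hulls. Any two edge colours form a forest, whose vectors $e_a+e_b$ are linearly independent, so their hulls are disjoint too. The rule is therefore separated, and $\log S(k,2)\ge\binom s2\log(2s)$.

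\medskip\noindent\emph{Comparison.}
By theorem \ref{countB}, the ratio $\log B/\log S$ is $O(1/\log k)$ for $d=2$, is $O_d((\log k)/k)$ for fixed $d\ge3$, and is $(2+o(1))/k$ when $d\to\infty$. Passing to subsequences as before shows that it tends to zero uniformly in $d\ge2$. $\Box$

\end{document}
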